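# Ranking with Oracles That Cannot Be Chosen

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for ranking with multiple oracles save queries by locating the oracles that are accurate on a pair and returning to them. We ask how much of this saving survives when oracles arrive at random and the learner chooses only the pair. Let $H$ be the vector of hardness factors of adjacent pairs. Under strong stochastic transitivity (SST), we show that the minimax sample complexity is, up to logarithmic factors, the solution of $n=\|H\|_1+\sqrt{D(n)}\,\|H\|_2$, where $D(n)$ is the expected number of distinct oracles in $n$ arrivals. This holds for every arrival distribution, and the algorithm knows neither that distribution nor $H$. The first term is the cost when oracles can be chosen. So with $M$ oracles, the loss of choice costs up to a factor $\sqrt M$ for two items, and only logarithmic factors once $M$ adjacent pairs are about as hard as the hardest. For uniform arrivals, the algorithm is also optimal up to logarithms for every sequence of accuracy profiles. Under weak stochastic transitivity (WST), ranking $N$ items of hardness at most $h$ has complexity given, up to logarithms, by $n=(N^2+N\sqrt{D(n)})h$.

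## 1. Introduction

Rankings are often built from pairwise judgments supplied by many sources, such as crowd workers or the visitors of a language-model leaderboard. A source may separate one pair easily and be nearly guessing on another. Saad et al. (2023) and Jin et al. (2025) showed how to exploit this when all sources agree on the underlying order. Suppose oracle $u$ judges a pair correctly with probability $1/2+\Delta^u$. Pooling $M$ oracles costs $\bar H=M^2/(\sum_u\Delta^u)^2$ queries, while their methods need about $H=M/\sum_u(\Delta^u)^2$, which can be $M$ times smaller.

These methods summon a chosen oracle as often as they wish. A public leaderboard cannot do that. It sees who has arrived and decides which two models to show. Waiting for each requested oracle would multiply the cost by $M$ and erase the saving. This leads to our question: *does the learner need to choose the oracle at all?*

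For a single pair, choice matters. When many pairs are undecided, however, the learner can give each pair the sustained attention of a few oracles by showing other pairs to everyone else. Choosing pairs then substitutes for choosing oracles. Our contributions determine how far this substitution goes.

1. Under SST, we characterize the minimax sample complexity up to logarithms for every arrival distribution and every hardness vector. The distribution enters only through the growth of the number of distinct oracles.
2. For uniform arrivals, we give a finer characterization using a hardness factor that moves from $\bar H$ to $H$ as the budget grows. The bounds match up to logarithms for every sequence of accuracy profiles.
3. Under WST, we recover the $\widetilde O(N\|H\|_1)$ guarantee of Jin et al. (2025) without choosing oracles whenever $M\le N$. We also determine the complexity in terms of the largest hardness, for every arrival distribution.
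4. We show that every SST algorithm that works on one pair at a time, as the existing ones do, can lose a factor $\sqrt{\min\{N,M\}}$ against ours, up to logarithms.

## 2. Related work

**Ranking with heterogeneous oracles.** Wu et al. (2022) adaptively discard inaccurate users. Saad et al. (2023) introduced the hardness $H$ for pair-dependent accuracies. Jin et al. (2025) improved the SST bound and treated WST. In all three, the learner selects the oracle. Pilliat et al. (2023) study the opposite extreme for isotonic matrices, where all entries are sampled passively and the goal is an approximate ranking.

**Randomly arriving populations.** The closest protocol is that of Russac et al. (2021), who distinguish choosing a subpopulation, seeing it before acting, and seeing it afterwards. They compare weighted means as $\delta\to0$ with a fixed number of subpopulations. The cost of discovering which sources are informative, which is our subject, is of lower order in that limit. Aiyer and Shao (2026) determine how many repeated comparisons per random user are needed to rank by average utility when users disagree.

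**Active ranking and detection.** We borrow insertion attempts that may fail from Ren et al. (2019), and the probing of maximal items from Lou et al. (2022). For two items and uniform arrivals, the factor $\sqrt M$ is the analogue of the classical Gaussian detection rate (Baraud, 2002; Wei et al., 2019). The new issues are sharing a stream among many adaptively selected pairs and handling unequal, unknown arrival rates.

**Table 1.** Sample complexities for uniform arrivals and hardness factors at least $\sqrt M$.

| Condition | Access to oracles | Sample complexity | Reference |
|---|---|---|---|
| SST | chosen | $\widetilde\Theta(\lVert H\rVert_1)$ | Saad et al.; Jin et al. |
| SST | seen before choosing the pair | $\widetilde\Theta(\lVert H\rVert_1+\sqrt M\lVert H\rVert_2)$ | Theorems 5.3, 5.4 |
| SST | seen after choosing the pair | $\widetilde\Theta(\sqrt M\lVert H\rVert_1)$ | Theorem 5.8 |
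| WST | chosen | $\widetilde O(N\lVert H\rVert_1)$ | Jin et al. |
| WST | seen before choosing the pair | $\widetilde O((N+\sqrt{NM})\lVert H\rVert_1)$ | Theorem 5.2 |
| WST, all $H_r\le h$ | seen before choosing the pair | $\widetilde\Theta((N^2+N\sqrt M)h)$ | Theorems 5.2, 5.4 |

## 3. Preliminaries

There are $N\ge2$ items with an unknown order $\succ$, and $M$ oracles. At each step an oracle $u$ is drawn independently from an unknown distribution $\pi$ with positive entries. The learner sees $u$, chooses a pair $(i,j)$, and receives an independent answer that favors $i$ with probability $p^u_{i,j}$. Sample complexity counts arrivals.

The pair in positions $r,r+1$ is called *link $r$*. The *gap vector* of a pair has entries $\Delta^u_{i,j}=|p^u_{i,j}-1/2|$, and $\Delta_r$ denotes the gap vector of link $r$.

**Assumption 3.1 (Consistency and WST).** If $i\succ j$, then $p^u_{i,j}\ge1/2$ for all $u$. Every $\Delta_r$ is nonzero.

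**Assumption 3.2 (SST).** In addition, $\Delta^u_{i,k}\ge\max\{\Delta^u_{i,j},\Delta^u_{j,k}\}$ for all $u$ and all $i\succ j\succ k$.

**Hardness factors.** For a gap vector $v$, let $H(v)=1/\sum_u\pi_uv_u^2$. Write $H_r=H(\Delta_r)$ and $H=(H_r)_{r<N}$. For a budget $n$, put

$$\gamma_u=\min\{1,(n\pi_u)^{-1/2}\},\qquad q_u=n\pi_u\gamma_u^2=\min\{1,n\pi_u\},\qquad D(n)=\sum_uq_u .$$

Roughly, $\gamma_u$ is the smallest gap that oracle $u$ can reveal alone within the budget. The expected number of distinct oracles in $n$ arrivals lies between $(1-1/e)D(n)$ and $D(n)$. Define the *hardness at budget $n$* by

$$\frac1{G_n(v)}=\frac{\big(\sum_u\pi_u\gamma_uv_u\big)^2}{\sum_u\pi_u\gamma_u^2}+\sum_{u:\,v_u\ge\gamma_u}\pi_uv_u^2 .$$

It is nonincreasing in each coordinate of $v$. For uniform $\pi$,

$$\frac1{G_n(v)}=\Big(\frac1M\sum_uv_u\Big)^2+\frac1M\sum_{u:\,v_u^2\ge M/n}v_u^2 ,\tag{1}$$

so $G_n$ decreases from $\bar H$ to about $H$ as $n$ grows.

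Finally, for a positive vector $h$ of any length, let

$$\Phi(h)=\min\big\{n\in\mathbb N:\ n\ge\|h\|_1+\sqrt{D(n)}\,\|h\|_2\big\}.$$

For uniform $\pi$, we have $\Phi(h)\asymp\|h\|_1+\min\{\sqrt M\|h\|_2,\|h\|_2^2\}$. For a large heavy-tailed crowd with $\pi_u\propto u^{-1/\beta}$ and fixed $\beta\in(0,1)$, we have $D(n)\asymp n^\beta$ and $\Phi(h)\asymp\|h\|_1+\|h\|_2^{2/(2-\beta)}$.

**Lemma 3.3.**

(a) $H(v)/2\le G_n(v)\le2H(v)+4H(v)^2D(n)/n$.

(b) If $H(v_r)\le h_r$ for all $r$ and $n\ge9\Phi(h)$, then $\sum_rG_n(v_r)\le n$.

(c) If $n\ge c\,(\|h\|_1+\sqrt{D(n)}\|h\|_2)$ with $0<c\le1$, then $\Phi(h)\le\lceil c^{-2}\rceil n$.

**Additional notation.** Below, $c$ denotes a positive absolute constant that may change between occurrences. Tildes hide powers of logarithms of $N$, $1/\delta$ and the displayed bound.

## 4. Main algorithms

Both ranking algorithms call one routine that compares a set $E$ of pairs together.

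A *pass* $\mathrm{Pass}(T,b)$ uses the next $T$ arrivals. It cuts each oracle's visits into consecutive *blocks* of $b$ visits, the last possibly shorter. Each block is assigned an independent uniform pair from $E$, which is shown at all its visits. Answers are coded as $\pm1$ using a fixed orientation of each pair. We write $\ell$ for a block's length and $S$ for its sum.

**Algorithm 1** `Batch-Compare`$(E,m,\eta)$

1. Set $C=5120$ and $L=\lceil50+2\log(m|E|/\eta)\rceil$.
2. For each power of two $b\le4Lm$, run $\mathrm{Pass}(CL^2m,b)$. Any block with $|S|\ge\sqrt{2\ell L}$ declares $\operatorname{sign}S$ for its pair.
3. Run $\mathrm{Pass}(m,m)$ a total of $CL$ times. For each pair $e$ that receives $d_e\ge1$ blocks in these passes, let $Z_e$ be the sum of $S/\sqrt\ell$ over those blocks. Declare $\operatorname{sign}Z_e$ if $|Z_e|\ge\sqrt{2d_eL}$.
4. For each pair, return its first declaration, or `unsure` if there is none.

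Step 2 finds oracles that can decide a pair alone. Step 3 pools the others. Its normalization stops frequent but uninformative oracles from drowning out rare ones.

In each procedure below, the $t$-th call uses $\eta=\delta/(4t^2)$. We call $m$ the *budget* of the call.

### 4.1. Algorithm under the WST condition

**Algorithm 2** `Stream-WST`. Run the following two procedures on the odd and even arrivals respectively, and return the first output.

*All-Pairs.* For $m=1,2,4,\dots$, call `Batch-Compare` on all pairs. Stop when the declarations determine a total order.

*Probe.* Start with $\mathcal R=[N]$, no recorded relations, and $m_i=1$ for all $i$. While $\mathcal R$ is nonempty:

1. Let $U$ contain the items of $\mathcal R$ with no recorded superior in $\mathcal R$.
2. If $|U|=1$, append its item to the output and remove it from $\mathcal R$.
3. Otherwise, *probe* an item $i\in U$ with smallest $m_i$: call `Batch-Compare` with budget $m_i$ on all pairs between $i$ and $\mathcal R\setminus\{i\}$. Record only the results of the form $j\succ i$, and double $m_i$.

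### 4.2. Algorithm under the SST condition

To *merge* a sorted list $B$ into a sorted list $A$, all items of $B$ perform binary searches in $A$ simultaneously. A searching item that receives `unsure` is dropped. The others are inserted, keeping their order from $B$ when they share a slot. When several merges run together, each search step of all of them forms one call to `Batch-Compare`.

**Algorithm 3** `Stream-SST`. Start with an empty list $\mathcal L$. For $m=1,2,4,\dots$, perform the following *sweep* $\lfloor\log_2N\rfloor+1$ times with budget $m$.

1. Make a one-item list of each item outside $\mathcal L$.
2. Merge these lists two at a time, in parallel stages, until one remains.
3. Merge that list into $\mathcal L$. If $|\mathcal L|=N$, return $\mathcal L$.

## 5. Main theoretical results

### 5.1. Upper bound under the WST condition

We begin with the comparison routine.

**Theorem 5.1.** `Batch-Compare` uses at most $CL^3m$ arrivals. With probability at least $1-\eta$, all its declarations are correct and it decides every $e\in E$ whose gap vector satisfies $|E|\,G_n(\Delta_e)\le4n$ for some integer $n\in[m/2,m]$.

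For a gap vector $v$, let $n(v;K)=\min\{n:n\ge K G_n(v)\}$. Define

$$n_{\rm probe}=\sum_rn(\Delta_r;N),\qquad n_{\rm all}=\min\{n:n\ge N^2\max_rG_n(\Delta_r)\}.$$

**Theorem 5.2.** Under WST, with probability at least $1-\delta$, `Stream-WST` returns the true ranking within $\widetilde O(\min\{n_{\rm probe},n_{\rm all}\})$ arrivals. Moreover,

$$n_{\rm probe}=O\big((N+\sqrt{NM})\|H\|_1\big),\qquad n_{\rm all}\le9\,\Phi\big(\|H\|_\infty\mathbf 1_{N^2}\big),$$

where $\mathbf 1_K$ is the all-ones vector of length $K$.

### 5.2. Upper bound under the SST condition

For gap vectors $v_1,\dots,v_{N-1}$, define

$$n^*(v_1,\dots,v_{N-1})=\min\Big\{n:\ n\ge\sum_rG_n(v_r)\Big\}.$$

**Theorem 5.3.** Under SST, let $n^*=n^*(\Delta_1,\dots,\Delta_{N-1})$. With probability at least $1-\delta$, `Stream-SST` returns the true ranking within

$$O\big(n^*\log^3N\,\log^3(n^*N/\delta)\big)$$

arrivals. Moreover, $n^*\le9\Phi(H)$.

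### 5.3. Lower bounds

An algorithm *solves* a class with $n$ arrivals if, on every instance of the class, it returns the true ranking within $n$ arrivals with probability at least $0.9$. It may know $\pi$ and the class.

**Theorem 5.4 (Every arrival distribution).** Fix $\pi$ and $h\in[16,\infty)^{N-1}$.

(a) Solving the SST instances with $H_r\le h_r$ for all $r$ requires $c\,\Phi(h)$ arrivals.

(b) Let $N\ge4$ and $h_1\ge\dots\ge h_{N-1}$. Consider the WST instances whose link hardness factors, sorted decreasingly, are bounded entrywise by $h$. Solving them requires $c\,\Phi(h')$ arrivals, where $h'$ consists of $N$ copies of each of $h_2,\dots,h_{N-1}$.

For uniform arrivals we can retain the whole accuracy profile of each link. Write $\Delta\succeq v$ if $\Delta$ dominates some permutation of $v$ coordinatewise. By (1), this implies $G_n(\Delta)\le G_n(v)$. Theorems 5.2 and 5.3 therefore match both parts of the next result up to logarithms.

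**Theorem 5.5 (Every accuracy profile).** Let $\pi$ be uniform, and let $v,v_1,\dots,v_{N-1}\in[0,1/4]^M$ be nonzero.

(a) Solving the SST instances with $\Delta_r\succeq v_r$ for all $r$ requires $c\,n^*(v_1,\dots,v_{N-1})/\log^2N$ arrivals.

(b) For $N\ge4$, solving the WST instances with $\Delta_r\succeq v$ for all $r$ requires $c\,n(v;N^2)/\log^2N$ arrivals.

**Remark 5.6.** Suppose arrivals are uniform and each link has at least $s$ specialists with gap at least $\Delta\le1/4$. The SST complexity is then

$$\widetilde\Theta\Big(\frac M{\Delta^2}\Big[\frac Ns+\min\Big\{1,\frac{NM}{s^2}\Big\}\Big]\Big).$$

For $s\le N$ this equals the bound $NM/(s\Delta^2)$ for chosen oracles. For $s\ge\sqrt{NM}$ pooling is optimal. In between there is a plateau on which additional specialists do not help.

**Remark 5.7.** Theorem 5.4(b) matches Theorem 5.2 up to logarithms in three cases:

- all $h_r$ are equal, with any $\pi$;
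- $M\le N$ and $h_1=O(h_2)$, with any $\pi$;
- $\pi$ is uniform, $h_2\ge\sqrt M$ and $h_2=\Omega(\|h\|_1)$.

The last case shows that the coefficient $N+\sqrt{NM}$ cannot be improved.

Call an algorithm *pair-first* if it chooses each pair before seeing the arriving oracle. This includes any algorithm made of successive calls to a two-item comparison routine, whatever that routine is.

**Theorem 5.8.** On the class of Theorem 5.4(a), the sample complexity of pair-first algorithms with success probability $0.95$ is $\widetilde\Theta\big(\sum_r\Phi(h_r)\big)$.

Jin et al. (2025) do not allow a gap to vanish for only some oracles. Our lower bounds also hold under that convention. Raising every gap to at least $\varepsilon$ preserves the classes and changes the law of $n$ observations by at most $n\varepsilon$ in total variation, which the slack in the proofs absorbs for small $\varepsilon$.

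## 6. Conclusion and future work

Under SST, losing the choice of oracle adds the term $\sqrt{D(n)}\|H\|_2$ to the sample complexity. This term is dominated by $\|H\|_1$ when the difficulty is spread over enough links. Under WST, the bounds match in the cases of Remark 5.7 and Theorem 5.5(b). We have not determined the WST complexity for arbitrary hardness vectors, where finding one link may have to precede the search for another.

**Limitations.** We have not optimized constants or logarithms. Arrivals are independent and identically distributed, and repeated answers from one oracle are assumed independent, as in the earlier work.

## A. Proofs of technical lemmas

For a gap vector $v$ and budget $n$, write $D=D(n)$ and

$$x_u=v_u/\gamma_u,\qquad\Sigma=\sum_{x_u<1}q_ux_u,\qquad Q=\sum_{x_u\ge1}x_u^2 .$$

If $x_u\ge1$, then $\gamma_u\le1/2$ and so $q_u=1$. Hence

$$\frac n{G_n(v)}=\frac{(\sum_uq_ux_u)^2}D+Q,\qquad\frac n{H(v)}=\sum_uq_ux_u^2 .\tag{2}$$

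*Proof of Lemma 3.3.* (a) Both terms of $n/G_n(v)$ are at most $n/H(v)$, the first by Cauchy–Schwarz. This gives the lower bound. Also $\Sigma+Q\ge n/H(v)$, so one of $\Sigma,Q$ is at least $n/(2H(v))$. Substituting into (2) gives the upper bound.

(b) For $\lambda\ge1$ we have $D(\lambda n)\le\lambda D(n)$. Thus $n\ge9\Phi(h)$ implies $n\ge9\|h\|_1+3\sqrt{D(n)}\|h\|_2$. By (a), $\sum_rG_n(v_r)\le2n/9+4n/9$.

(c) By the same scaling inequality, $\lceil c^{-2}\rceil n$ satisfies the inequality defining $\Phi(h)$. ∎

For the next two lemmas, fix $n$. A *gap prior* is a product distribution $\nu=\bigotimes_u\nu_u$ on $[0,1/4]^M$. Put

$$J_u(\nu)=(\mathbb E_\nu v_u)^2+\mathbb E_\nu\big[v_u^2\,\mathbb 1\{v_u\ge\gamma_u\}\big].$$

The first lemma shows that gaps below $\gamma_u$ contribute information only through their mean, even when the learner routes oracles adaptively.

**Lemma A.1.** Fix a set $F$ of oriented pairs and all comparison probabilities outside $F$. Consider an algorithm using at most $n$ arrivals. Let $P_0$ be the law of its transcript when the pairs in $F$ have zero gaps. Let $P_1$ be the law when their gap vectors are drawn independently from $\nu$. If $\tau_{e,u}$ counts the answers of $u$ on $e$, then, with $C_0=6e^{25}$,

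$$\mathrm{KL}(P_0\|P_1)\le C_0\sum_{e\in F}\sum_uJ_u(\nu)\,\mathbb E_0\tau_{e,u}.$$

*Proof.* The likelihood ratio $dP_1/dP_0$ is the product over $(e,u)$ of $\int\Lambda(z)\,d\nu_u(z)$. Here $\Lambda(z)=\prod(1+2zY)$, the product running over the answers $Y\in\{\pm1\}$ of $u$ on $e$. Fix $(e,u)$ and write $\tau=\tau_{e,u}$.

Let $\nu'$ be $\nu_u$ conditioned on $z<\gamma_u$, an event of mass $\rho$. By concavity of the logarithm,

$$-\log\int\Lambda\,d\nu_u\le-\rho\log\int\Lambda\,d\nu'-\int_{z\ge\gamma_u}\log\Lambda(z)\,d\nu_u(z),\tag{3}$$

where the first term on the right is absent if $\rho=0$. For a fair sign $Y$ and $z\le1/4$,

$$\mathbb E[-\log(1+2zY)]=-\tfrac12\log(1-4z^2)\le3z^2 .$$

So the last term of (3) has expectation at most $3\,\mathbb E_0\tau\int_{z\ge\gamma_u}z^2d\nu_u$.

For the first term, let $I_t$ indicate that arrival $t$ is $u$ and is shown $e$. Let $S_t$ be the sum of these answers through time $t$, and let $\zeta_t$ be the resulting posterior mean of $z$ under the prior $\nu'$. Then $\int\Lambda\,d\nu'=\prod_{t:I_t=1}(1+2\zeta_{t-1}Y_t)$. The first term therefore has expectation at most $3\sum_t\mathbb E_0[I_t\zeta_{t-1}^2]$.

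After $k$ answers with sum $S$, the likelihood is $(1-4z^2)^{k/2}e^{S\operatorname{artanh}(2z)}$. The first factor is nonincreasing in $z$, so reweighting by it cannot increase the mean. Put $\lambda=5\min\{\gamma_u,1/4\}$. On the support of $\nu'$ we have $0\le\operatorname{artanh}(2z)\le\lambda/2$, so the second factor varies by a ratio of at most $e^{\lambda|S|/2}$. Since the mean of $\nu'$ is at most $\mathbb E_\nu v_u$,

$$\zeta_t^2\le2(\mathbb E_\nu v_u)^2\cosh(\lambda S_t).$$

Let $A_t=\sum_{s\le t}\mathbb E_0[I_s\cosh(\lambda S_{s-1})]$ and $\theta=\cosh\lambda-1\le\lambda^2$. The answers are fair under $P_0$, so $\mathbb E_0[\cosh(\lambda S_t)-1]=\theta A_t$. Given the history before arrival $t$, the event $I_t=1$ has probability at most $\pi_u$. Therefore

$$A_t-A_{t-1}\le\mathbb E_0I_t+\pi_u\theta A_{t-1}.$$

Since $n\pi_u\theta\le25$, iteration gives $A_n\le e^{25}\mathbb E_0\tau$. Summing over $(e,u)$ finishes the proof. ∎

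Given gap priors $\nu^1,\dots,\nu^k$, we use two random instances.

**Problem 1 (SST).** Fix a ranking and $k$ disjoint links in it. Reverse each of these links independently with probability $1/2$, and draw the gap vector of the $i$-th from $\nu^i$. All other gaps are $1/2$.

**Problem 2 (WST).** Let $1\le k\le N/4$. Fix an ordered *backbone* of $N-k$ items with all mutual gaps $1/2$. Insert the other $k$ items into distinct, uniformly random slots between consecutive backbone items. The two links of inserted item $i$ receive independent gap vectors from $\nu^i$. All other pairs containing an inserted item have zero gaps.

**Lemma A.2.** Suppose that $J_u(\nu^i)\le a_iw_u$ for positive numbers $a_i,w_u$, and let $W=n\sum_u\pi_uw_u$. Suppose an algorithm with at most $n$ arrivals returns the drawn ranking with probability at least $0.8$. Then

$$W\ge cN_0\sum_i1/a_i,$$

where $N_0=1$ in Problem 1 and $N_0=N$ in Problem 2.

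*Proof.* Give each answer of oracle $u$ weight $w_u$. Let $W_i$ be the total weight spent on the $i$-th selected link in Problem 1, or on pairs between inserted item $i$ and the backbone in Problem 2. Since $\sum_i\mathbb EW_i\le W$, some $i$ satisfies

$$a_i\,\mathbb EW_i\le\epsilon:=\frac{W}{\sum_j1/a_j}.$$

Abort the algorithm before any query that would make $a_iW_i>10\epsilon$. By Markov's inequality it still succeeds with probability at least $0.7$. Fix the random positions and gaps for all indices other than $i$ so that this remains true conditionally. Let $P_0$ be the transcript law when the gaps belonging to index $i$ are set to zero.

In Problem 1, Lemma A.1 bounds the divergence from $P_0$ to either orientation by $10C_0\epsilon$. The two correct outputs differ, so Pinsker's inequality gives $0.7\le1/2+\sqrt{5C_0\epsilon}$. Hence $\epsilon\ge c$.

In Problem 2, item $i$ is uniform over $N-2k\ge N/2\ge2$ free slots. Apply Lemma A.1 to the two links created by each slot. Each backbone item borders at most two slots, so the average divergence from $P_0$ is at most $40C_0\epsilon/N$. Different slots require different outputs. Pinsker's and Jensen's inequalities give $0.7\le1/2+\sqrt{20C_0\epsilon/N}$. Hence $\epsilon\ge cN$. ∎

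## B. Proofs of theorems

### B.1. Proof of Theorem 5.1

We use the following facts about negative association (Dubhashi and Ranjan, 1998). Multinomial counts are negatively associated. The property is preserved by independent unions and by nondecreasing functions of disjoint sets of variables. A sum $X$ of negatively associated $[0,1]$-valued variables satisfies

$$P(X\le\mu/2)\le e^{-\mu/8}\ \text{ if }\mu\le\mathbb EX,\qquad P(X\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mu\ge\mathbb EX .$$

Let $K=|E|$. The number of arrivals is at most $CL^2m\log_2(8Lm)+CLm\le CL^3m$, which also bounds the number of tests. Given the arrivals and block assignments, the answers are independent. By consistency and Hoeffding's inequality, each test declares a wrong sign with probability at most $e^{-L}$. Likewise, a test whose conditional mean is at least twice its threshold fails to declare with probability at most $e^{-L}$.

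Fix $e$ and $n$ as in the theorem, put $v=\Delta_e$, and orient $e$ so that its answers have nonnegative means. At most $D$ oracles have $x_u\ge1$, so (2) and Cauchy–Schwarz give

$$K/4\le n/G_n(v)\le2\Sigma^2/D+3Q .$$

Thus one of the following cases holds.

*Case 1: $Q\ge K/20$.* If $x_u\ge1$, then $x_u^2=n\pi_uv_u^2$ and $v_u^{-2}\le m$. Step 2 therefore includes a pass with block length $b_u\in[2L/v_u^2,4L/v_u^2)$. Except with probability $e^{-L}$, oracle $u$ makes at least $CL^2m\pi_u/2$ visits in that pass. It then completes at least $\lfloor CLx_u^2/8\rfloor\ge CLx_u^2/16$ blocks.

There are at most $m$ such oracles, and together they supply at least $16LK$ such blocks. Except with probability $e^{-L}$, one of them is assigned to $e$. The first such block has mean $2b_uv_u\ge2\sqrt{2b_uL}$. So $e$ remains undecided with probability at most $(m+2)e^{-L}$.

*Case 2: $\Sigma^2\ge DK/20$.* Since $\Sigma\le D$, we have $D\ge\Sigma\ge K/20$.

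In one pass of Step 3, oracle $u$ makes at least $\gamma_u^{-2}/2$ visits with probability at least $q_u/2$. Indeed, if $n\pi_u\le2$, one visit suffices, and this has probability at least $1-e^{-q_u}$. Otherwise, use that the binomial median is at least $\lfloor m\pi_u\rfloor\ge n\pi_u/2$.

Let $R=CL$. Let $X$ be the sum of $x_u$ over all $R$ passes and all oracles with $x_u<1$ that make this many visits in the pass and are assigned $e$. Assignments may be drawn in advance, so $X$ and $d_e$ are each sums of negatively associated $[0,1]$-valued variables. We have $\mathbb EX\ge R\Sigma/(2K)$ and $\mathbb Ed_e\le RD(m)/K\le2RD/K$. Except with probability $2e^{-L}$,

$$X\ge\frac{R\Sigma}{4K},\qquad d_e\le\frac{4RD}K .$$

Each block counted in $X$ adds $2\sqrt\ell\,v_u\ge\sqrt2\,x_u$ to the conditional mean of $Z_e$. All other blocks add nonnegative amounts. The square of that mean is therefore at least

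$$\frac{R^2\Sigma^2}{8K^2}\ge\frac{R^2D}{160K}=\frac{32LRD}K\ge8Ld_e .$$

So $e$ remains undecided with probability at most $3e^{-L}$.

The total failure probability is at most $(CL^3m+K(m+2))e^{-L}\le mKe^{-L/2}\le\eta$, using $L\ge50$. ∎

In the upper-bound proofs below we assume that every call satisfies Theorem 5.1. For each procedure this fails with probability at most $\sum_t\delta/(4t^2)<\delta/2$.

### B.2. Proof of Theorem 5.2

All-Pairs decides every link when $m$ is the power of two in $[n_{\rm all},2n_{\rm all})$. Its budgets total less than $4n_{\rm all}$.

In Probe, the best item of $\mathcal R$ always belongs to $U$, so every removal is correct. Call a probe *ordinary* if the probed item is not the best of $\mathcal R$.

Let $i$ be the lower item of link $r$, and let $\mu_i$ be the power of two in $[n(\Delta_r;N),2n(\Delta_r;N))$. An ordinary probe of $i$ with budget $\mu_i$ records link $r$. After that, $i$ cannot enter $U$ until it is the best remaining item. Hence every non-best $j\in U$ has $m_j\le\mu_j$, and ordinary probes have total budget at most $4n_{\rm probe}$.

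Suppose the best item $i$ is probed with budget $m$. Then some other $j\in U$ has $m\le m_j\le\mu_j$. In particular, there are finitely many probes and the procedure terminates. While $\mathcal R$ is unchanged, $j$ can leave $U$ only through its own probe. So an ordinary probe with budget at least $m$ occurs before $i$ is removed.

Budgets double, so all probes of $i$ made while it is best have total budget at most twice that of one ordinary probe in the same period. These periods are disjoint. The total budget, and hence also the number of calls, is at most $12n_{\rm probe}$.

Theorem 5.1 converts budgets into arrivals, and interleaving costs a factor of two. The two remaining bounds follow from Lemma 3.3(b), applied to $N$ or $N^2$ copies of each link, and from $D(n)\le M$. ∎

### B.3. Proof of Theorem 5.3

All lists remain correctly sorted, and no item leaves $\mathcal L$. Put $n=n^*$. Consider a sweep with $m\in[n,2n)$ that begins with $K$ items outside $\mathcal L$. Each of its calls has at most $K$ pairs.

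Call link $r$ *heavy* if $G_n(\Delta_r)>4n/K$. Since $\sum_rG_n(\Delta_r)\le n$, fewer than $K/4$ links are heavy. Thus fewer than $K/2$ items belong to a heavy link.

Let $i$ be any other item. By SST, every pair containing $i$ has a gap vector that dominates that of a link containing $i$. Theorem 5.1 applies to all these pairs, so $i$ is never dropped. Fewer than $K/2$ items therefore remain outside $\mathcal L$ after the sweep, and the algorithm finishes at this value of $m$.

Each value of $m$ involves $O(\log^3N)$ calls, and throughout $L=O(\log(nN/\delta))$. Summing over the doubling budgets gives the stated bound. Lemma 3.3(b) gives $n^*\le9\Phi(H)$. ∎

### B.4. Proof of Theorem 5.4

For (a), use Problem 1, once on the odd links and once on the even links if there are any. Let $g$ list the corresponding entries of $h$.

For (b), use Problem 2 with $k=\lfloor N/4\rfloor$ and $g_i=h_{2i}$. Since $h$ is sorted, for $p=1,2$,

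$$\|g\|_p^p\ge\frac12\sum_{r=2}^{2k+1}h_r^p\ge\frac15\sum_{r\ge2}h_r^p .$$

In both cases the drawn instance belongs to the class whenever every vector drawn from $\nu^i$ has hardness at most $g_i$. The other links have hardness $4$. By Lemma 3.3(c), it suffices to show that an algorithm solving the class with $n$ arrivals has

$$n\ge cN_0\|g\|_1\qquad\text{and}\qquad n^2\ge cN_0D(n)\|g\|_2^2 .\tag{4}$$

For the first inequality, let $\nu^i$ give every oracle the gap $g_i^{-1/2}$. Apply Lemma A.2 with $w_u=1$ and $a_i=2/g_i$.

For the second, enlarge $n$ by an absolute factor so that $n\ge3N_0\|g\|_1$. Since $D$ is nondecreasing, it suffices to prove the inequality for the enlarged $n$. Write $D=D(n)$. The entries with $g_i<32n/D$ contribute at most $32nN_0\|g\|_1\le11n^2$ to $N_0D\|g\|_2^2$. Omit them from the construction. If no entries remain, we are done.

For each remaining $i$, let $\nu^i$ set $v_u=\xi_u\gamma_u/4$, where the $\xi_u$ are independent Bernoulli variables with mean

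$$\alpha_i=\frac{32n}{g_iD}\le1 .$$

Then $n/H(v)=\sum_uq_u\xi_u/16$ has mean $2n/g_i$ and variance at most $n/(8g_i)$. By Chebyshev's inequality, $P(H(v)>g_i)\le g_i/(8n)$. Each prior is used at most twice, so the instance falls outside the class with probability at most $\|g\|_1/(4n)\le1/12$. The algorithm therefore succeeds with probability at least $0.825$.

Here $J_u(\nu^i)=\alpha_i^2\gamma_u^2/16$. Lemma A.2 with $w_u=\gamma_u^2$, for which $W=D$, gives

$$D\ge cN_0\sum_i\frac{16}{\alpha_i^2}=cN_0\frac{D^2}{64n^2}\sum_ig_i^2 .$$

Together with the bound on the omitted entries, this proves (4). ∎

### B.5. Proof of Theorem 5.5

Let $\kappa=\lceil8\log(20N)\rceil$. Given a profile $v$, sort it as $v_{(1)}\ge\dots\ge v_{(M)}$. Define a gap prior $\nu$ as follows. Each oracle independently draws $j$ uniformly from $[M]$ and receives the gap $v_{(\lceil j/\kappa\rceil)}$.

The resulting vector satisfies $\Delta\succeq v$ if, for every $s\in[M]$, at least $s$ oracles draw $j\le\kappa s$. This is certain when $\kappa s\ge M$. Otherwise the count is binomial with mean $\kappa s$, and is below $s$ with probability at most $e^{-\kappa s/8}$. Summing over $s$, domination fails with probability at most $1/(10N)$.

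Each sorted index is selected with probability at most $\kappa/M$. By (1), $J_u(\nu)\le\kappa^2/G_n(v)$.

For (a), use these priors in Problem 1, on the odd and then the even links. For (b), use them in Problem 2 with $k=\lfloor N/4\rfloor$. The instance belongs to the class with probability at least $0.9$, so the algorithm succeeds with probability at least $0.81$. Lemma A.2 with $w_u=1$ gives, respectively,

$$n\ge c\kappa^{-2}\sum_rG_n(v_r)\qquad\text{and}\qquad n\ge c\kappa^{-2}N^2G_n(v).$$

By (1), $G_n$ is nonincreasing in $n$. Hence $\lceil\kappa^2/c\rceil n$ satisfies the inequality defining $n^*$ in (a), and the one defining $n(v;N^2)$ in (b). ∎

### B.6. Proof of Theorem 5.8

*Upper bound.* For $m=1,2,4,\dots$, let each unplaced item attempt binary insertion into a sorted list, using single-pair calls to `Batch-Compare` with budget $m$. This algorithm is pair-first. By SST, Lemma 3.3(b) and Theorem 5.1, an item is inserted once $m\ge9\Phi(h_r)$ for each link $r$ containing it. The total cost is $\widetilde O(\sum_r\Phi(h_r))$.

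*Lower bound.* Let $t_r=\lceil c\,\Phi(h_r)\rceil-1$, with $c$ from Theorem 5.4(a). No algorithm with $t_r$ arrivals solves the two-item instances of hardness at most $h_r$. This class is compact, and there are finitely many deterministic algorithms with $t_r$ arrivals. By the minimax theorem, there is a prior on the class under which every such algorithm succeeds with probability at most $0.9$.

Place independent draws from these priors on the odd links, with all other gaps equal to $1/2$. Consider a pair-first algorithm that succeeds within $n$ arrivals with probability $0.95$, and stop it at time $n$. Suppose it queries odd link $r$ fewer than $(t_r+1)/25$ times in expectation.

Because the pair is chosen before the oracle is drawn, all queries on other pairs can be simulated internally, including their arrivals. Aborting before query $t_r+1$ on link $r$ then gives a two-item algorithm with $t_r$ arrivals. By Markov's inequality it succeeds with probability at least $0.91$, a contradiction.

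Thus $n\ge\sum_{r\text{ odd}}(t_r+1)/25$. The same argument applies to the even links, and so $n\ge c\sum_r\Phi(h_r)$. ∎
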